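# Gradient-Dominated-Concave Minimax Optimization Has Complexity $\Theta(\epsilon^{-3/2})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension-free first-order complexity of smooth minimax problems on compact convex sets that are concave in the dual variable and *gradient dominated*, but possibly nonconvex, in the primal variable. Convex-concave problems and gradient-dominated minimization can each be solved with $\mathcal O(1/\epsilon)$ gradients. We show that their combination cannot. In high dimension and for small $\epsilon$, every randomized algorithm that queries feasible points needs $\Omega(\ell^{3/2}R^2D\,\epsilon^{-3/2})$ gradients to find an $\epsilon$-optimal point for either player. Here $\ell$ is the smoothness constant, $R$ the domination constant, and $D$ the dual diameter. A Catalyst-type scheme reaches primal-dual gap $\epsilon$ at the same cost, up to an absolute constant.

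## 1 Introduction

Consider the smooth minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are compact and convex and $f(x,\cdot)$ is concave. Let $g(x)=\max_y f(x,y)$ and $h(y)=\min_x f(x,y)$ be the primal and dual functions, with optimal values $g^*$ and $h^*$.

The Catalyst framework of Yang, Zhang, Kiyavash and He [20] treats two extremes. When $f(\cdot,y)$ is strongly convex, it reaches primal-dual gap $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-1/2})$ gradients. When $f(\cdot,y)$ is nonconvex, it finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-3})$ gradients. Matching lower bounds are now available at both ends [13, 15, 18].

Between these extremes are problems whose nonconvexity creates no spurious solutions. A standard way to express this is *gradient domination*, a weak form of the Polyak-Łojasiewicz (PL) condition:

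$$f(x,y)-h(y)\le C\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),\,x-x'\rangle\qquad\text{for all }(x,y).\tag{2}$$

Convex functions satisfy (2) with $C=1$. Directly parameterized policy optimization satisfies it with a distribution mismatch coefficient [1]. Hence so does the Lagrangian of a constrained Markov decision process whose initial distribution has full support. We call this setting gradient-dominated-concave (GDom-C).

Each feature is inexpensive by itself. Convex-concave problems have complexity $\Theta(1/\epsilon)$ [11, 13], and projected gradient descent minimizes a gradient-dominated function in $\mathcal O(1/\epsilon)$ steps [19]. For the combination, the known stationarity guarantees give slower rates. Corollary 4.2 of [20] uses $\tilde{\mathcal O}(\epsilon^{-3})$ gradients to find a point whose proximal point is $\epsilon$-optimal. The method of [10] gives primal-dual gap $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-5/2})$ gradients.

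Related upper bounds cover two-sided domination [3], a PL primal function with strong concavity [6], and constrained problems with hidden convexity [5]. The nonconvex lower bounds of [9, 14, 15, 18, 22] impose no domination on $f(\cdot,y)$, and the PL lower bound of [21] has no dual variable. The best lower bound we know for GDom-C problems is the convex-concave one.

**Table 1:** Gradient evaluations needed for global accuracy $\epsilon$. Only the dependence on $\epsilon$ is shown.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Convex-concave | $\mathcal O(\epsilon^{-1})$ [11] | $\Omega(\epsilon^{-1})$ [13] |
| GDom-C, from earlier results | $\tilde{\mathcal O}(\epsilon^{-5/2})$ [10] | $\Omega(\epsilon^{-1})$ [13] |
| GDom-C, this paper | $\mathcal O(\epsilon^{-3/2})$ | $\Omega(\epsilon^{-3/2})$ |

We therefore ask: *when every stationary point of $f(\cdot,y)$ is a global minimizer in the quantitative sense of (2), can nonconvex Catalyst be improved all the way to the convex-concave rate?* It cannot, and we find the exact limit.

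(i) We construct instances satisfying (2) with $C=2$ on Euclidean balls. On them, every randomized algorithm with feasible queries needs $\Omega(\ell^{3/2}R^2D\epsilon^{-3/2})$ gradients when $\epsilon$ is small. The bound holds for the primal error and the dual error separately.

(ii) We give a deterministic Catalyst-type scheme that matches this bound in all four parameters, with no logarithmic factor.

The lower bound is the main contribution. Throughout, $\|\cdot\|$ is the Euclidean norm, $N_{\mathcal X}(x)$ is the normal cone, and SC-SC means strongly-convex-strongly-concave.

## 2 A Catalyst Scheme for GDom-C Minimax Optimization

We work under three assumptions.

**Assumption 1** (Concavity). *$\mathcal X$ and $\mathcal Y$ are compact and convex, $\operatorname{diam}\mathcal Y\le D$, and $f(x,\cdot)$ is concave for every $x\in\mathcal X$.*

**Assumption 2** (Lipschitz gradient). *Between any two feasible points $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$.*

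**Assumption 3** (Gradient domination). *$\operatorname{diam}\mathcal X\le R$, and for all feasible $(x,y)$,*
$$f(x,y)-h(y)\le R\cdot\operatorname{dist}\big(0,\nabla_xf(x,y)+N_{\mathcal X}(x)\big).$$

Condition (2) with $C\ge1$ implies Assumption 3 with $R=C\operatorname{diam}\mathcal X$, because $\langle n,x-x'\rangle\ge0$ for every $n\in N_{\mathcal X}(x)$. We seek a pair with primal-dual gap $g(x)-h(y)\le\epsilon$.

---
**Algorithm 1** `Catalyst for GDom-C Minimax Optimization`

1. Input: a feasible $z_0=(x_0,y_0)$ and an accuracy $\epsilon$. Set $\nu=\epsilon/(2D^2)$ and $\|(x,y)\|_w^2=\ell\|x\|^2+\nu\|y\|^2$.
2. For $k=1,2,\dots$, obtain $z_k=(x_k,y_k)$ by running $\mathcal M$ from $z_{k-1}$ on
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big[\psi_k(x,y):=f(x,y)+\ell\|x-x_{k-1}\|^2-\frac\nu2\|y-y_0\|^2\Big].\tag{$\star$}$$
3. Output the first $z_k$ with $\|z_k-z_{k-1}\|_w\le\epsilon/(10R\sqrt\ell)$.
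---

**Auxiliary problems.** Problem $(\star)$ is $(\ell,\nu)$-SC-SC. The dual regularization is set by the target function error $\epsilon$. In contrast, reaching stationarity $\epsilon/R$ with Algorithm 2 of [20] calls for subproblem errors of order $\epsilon^2/(\ell R^2)$.

**Inner method $\mathcal M$.** We use dual Catalyst with a fixed number of extragradient steps per stage. Let $\alpha_1=1$, and define $\alpha_{t+1}\in(0,1)$ by $(1-\alpha_{t+1})/\alpha_{t+1}^2=1/\alpha_t^2$. Given a starting point $(x^0,y^0)$, put $v^0=y^0$. For $t=1,\dots,S:=\lceil13\sqrt{\ell/\nu}\rceil$:

- Run 32 extragradient steps with stepsize $1/(4\ell)$ over $\mathcal X\times((1-\alpha_t)y^{t-1}+\alpha_t\mathcal Y)$, starting at $(x^{t-1},(1-\alpha_t)y^{t-1}+\alpha_tv^{t-1})$.
- Let $(x^t,y^t)$ be the average of the 32 midpoints.
- Define $v^t\in\mathcal Y$ by writing the last dual iterate as $(1-\alpha_t)y^{t-1}+\alpha_tv^t$.

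The output is $(\bar x,\bar y)=(\alpha_S^2\sum_t x^t/\alpha_t,\ y^S)$.

The ingredients are established ones. Proximal steps on a dual-smoothed objective appear in [10], and warm-started versions for strongly concave problems appear in [6, 22]. The extrapolation is that of [20], and the contracted domain follows the idea of [4]. See [7, 8, 16] for related SC-SC solvers. We give a full analysis because matching the lower bound requires the total cost to be free of logarithms.

## 3 Main Results

### 3.1 Convergence Analysis

In this subsection, Assumptions 1–3 hold and $0<\epsilon\le\ell\min\{R,D\}^2$. The proofs are in Appendix A.

**Theorem 3.1** (Outer-loop complexity). *Algorithm 1 stops within $3200\,\ell R^2/\epsilon$ iterations, and its output has primal-dual gap at most $\epsilon$.*

**Proposition 3.1** (Inner-loop complexity). *Let $\psi$ be an objective of the form $(\star)$, with saddle point $\hat z$. Start $\mathcal M$ at $z^0=(x^0,y^0)$ and put $r=\|z^0-\hat z\|_w$. Then $\mathcal M$ uses $\mathcal O(\sqrt{\ell/\nu})$ gradients, and its output $\bar z=(\bar x,\bar y)$ satisfies*
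$$\psi(\bar x,y)-\psi(x,\bar y)\le\frac{4r^2+\nu\|y-y^0\|^2}{676}\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.\tag{3}$$
*In particular, $\|\bar z-\hat z\|_w\le r/8$.*

Multiplying the two counts gives the total.

**Corollary 3.2** (Total complexity). *Algorithm 1 reaches primal-dual gap $\epsilon$ with $\mathcal O(\ell^{3/2}R^2D\,\epsilon^{-3/2})$ gradient evaluations.*

### 3.2 Lower Complexity Bound

An algorithm knows $\mathcal X,\mathcal Y,\ell,R,D$ and $\epsilon$. It queries points of $\mathcal X\times\mathcal Y$ and receives $f$ and $\nabla f$ there. Its queries and its feasible output may be arbitrary measurable functions of earlier answers and a random seed.

**Theorem 3.3** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $\ell,R,D>0$ and $0<\epsilon\le10^{-7}\ell\min\{R,D\}^2$. Then there are Euclidean balls $\mathcal X,\mathcal Y$ such that, for every randomized algorithm making at most*
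$$c\,\frac{\ell^{3/2}R^2D}{\epsilon^{3/2}}$$
*queries, some $f$ satisfies Assumptions 1–3 and condition (2) with $C=2$, and the output $(x,y)$ on this $f$ obeys*
$$\mathbb P\big[\,g(x)-g^*>\epsilon\ \text{ and }\ h^*-h(y)>\epsilon\,\big]\ge\tfrac23.$$
*The dimension is polynomial in $\ell R^2/\epsilon$ and $\ell D^2/\epsilon$.*

**Remark 1.** The optimal complexity is the product of $\ell R^2/\epsilon$, the cost of projected gradient descent on a dominated function, and $\sqrt{\ell D^2/\epsilon}$, the cost of accelerated concave maximization. Convex-concave problems with diameters $R$ and $D$ cost $\tilde{\mathcal O}(\ell RD/\epsilon)$ [10]. Up to logarithms, replacing convexity by domination thus costs a factor $\sqrt{\ell R^2/\epsilon}$.

**Remark 2.** Theorem 3.3 concerns the black-box class. It does not exclude faster methods that exploit the structure of a Markov decision process. It also leaves open whether the $\tilde{\mathcal O}(\ell D/\sqrt{\mu\epsilon})$ bound of [20] survives when $\mu$-strong convexity is replaced by the usual quadratic PL condition.

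## 4 The Hard Instance

Fix an even integer $B\ge2$ and an integer $L\ge8$. Put $T=BL$, $\mathcal I=\{L,2L,\dots,BL\}$ and $\eta=1/(60L^{3/2})$. Define

$$\sigma(u)=\max_{0\le s\le1}\Big(su-\frac{s^2}2\Big)=\begin{cases}0,&u\le0,\\ u^2/2,&0\le u\le1,\\ u-1/2,&u\ge1,\end{cases}\qquad\tau(u)=u-\sigma(u).$$

Thus $\sigma$ is convex, $\tau$ is concave, $\sigma'\in[0,1]$, $\sigma'+\tau'=1$ and $\tau\le1/2$. Let

$$P=\{p\in\mathbb R^T:\sqrt L\ge p_1\ge\dots\ge p_T\ge0\}.$$

For $x\in\mathbb R^T$ and $p\in P$, write

$$u_t=x_t-\eta,\qquad v_t=p_t/\sqrt L,\qquad v_0=1,\qquad m=2-\frac1B\sum_{t}\sigma(u_t).$$

The basic function, which is affine in $p$, is

$$\begin{aligned}F(x,p)={}&B\sigma(m)+\sum_{t=1}^Tv_t\sigma(u_t)\\&-L\sum_{t=1}^T(v_{t-1}-v_t)\,\tau\Big(\frac{u_t}{\sqrt L}\Big)-\sum_{t\in\mathcal I}v_t\tau(u_t)-3\eta\sum_{t=1}^Tp_t.\end{aligned}\tag{4}$$

**Allocation terms.** The first line asks the minimizing player to place a total mass of order $B$ on $T$ sites. Site $t$ holds mass $\sigma(u_t)$ and charges the price $v_t$. The maximizing player must then raise the lowest price, as in the nonsmooth hard instances of [12]. Since $\sigma$ is flat on the negative axis, unused sites are invisible. By itself, this flatness would create spurious stationary points.

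**Activation terms.** The first two sums on the second line remove those stationary points. If prices fall quickly, the first sum pushes mass onto the sites where they fall. If prices fall slowly, the decline passes through a site in $\mathcal I$, which the second sum activates. Neither sum reveals a site more than one step beyond the support of $p$. Restricting the second sum to every $L$-th site keeps it at most $B/2$, so it does not outweigh the allocation terms.

**Embedding.** For $U,V\in\mathbb R^{d\times T}$ with orthonormal columns, set

$$f(x,y)=\max_{p\in P}\Big\{F(U^\top x,p)-\frac12\|y-Vp\|^2\Big\}.\tag{5}$$

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be the centered balls of radii $35B$ and $L\sqrt B$. Note that $VP\subset\mathcal Y$.

The following lemmas are proved in Appendix B.

**Lemma 4.1** (Smoothness). *The function $f$ is concave in $y$ and satisfies Assumption 2 with $\ell=16$.*

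**Lemma 4.2** (Domination). *The function $f$ satisfies (2) with $C=2$.*

We can write $f(x,y)=H(U^\top x,V^\top y)-\frac12\|y\|^2$, where
$$H(x,y)=\max_{p\in P}\big\{F(x,p)+\langle y,p\rangle-\tfrac12\|p\|^2\big\}.$$
Let $x_{\le t}$ denote $x$ with all coordinates after $t$ set to zero.

**Lemma 4.3** (Chain property). *Let $1\le t\le T$. If $|x_s|,|y_s|<\eta$ for all $s\ge t$, then $H(x,y)=H(x_{\le t},y_{\le t})$.*

**Lemma 4.4** (Suboptimality). *Suppose $(x,y)\in\mathcal X\times\mathcal Y$ satisfies $|(U^\top x)_s|,|(V^\top y)_s|<\eta$ for all $s>T/2$. Then $g(x)-g^*\ge B/5$ and $h^*-h(y)\ge B/5$.*

Lemma 4.3 makes $H$ a robust zero-chain, so the random rotation method of [2, 17] applies. Accuracy of order $B$ therefore takes $\Omega(BL)$ queries, while $R\asymp B$ and $D\asymp L\sqrt B$. Rescaling gives Theorem 3.3.

Products of primal and dual costs also occur in [9, 22], which insert dual chains into a nonconvex primal chain. The additional requirement here is that domination hold for *every* dual point, including those at which the dual player has made no progress.

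## A Proofs of the Upper Bound

### A.1 Proof of Proposition 3.1

Since $\nu\le\ell$, the operator $G=(\nabla_x\psi,-\nabla_y\psi)$ is $4\ell$-Lipschitz. Consider an extragradient step from $q$, with midpoint $w$ and next iterate $q^+$. For every $z$ in the domain of that step, the two projection inequalities give

$$\begin{aligned}\langle G(w),w-z\rangle\le{}&2\ell\big(\|z-q\|^2-\|z-q^+\|^2\big)\\&+\langle G(w)-G(q),w-q^+\rangle-2\ell\|w-q\|^2-2\ell\|w-q^+\|^2.\end{aligned}$$

The second line is nonpositive.

Fix $x\in\mathcal X$ and $y\in\mathcal Y$. In stage $t$, take $z=(x,(1-\alpha_t)y^{t-1}+\alpha_ty)$ and average over the 32 steps. Strong convexity in $x$, concavity in $y$ and Jensen's inequality yield

$$\begin{aligned}&(1-\alpha_t)\psi(x^t,y^{t-1})+\alpha_t\psi(x^t,y)-\psi(x,y^t)+\frac\ell2\|x-x^t\|^2\\&\qquad\le\frac\ell{16}\Big[\|x-x^{t-1}\|^2+\alpha_t^2\big(\|y-v^{t-1}\|^2-\|y-v^t\|^2\big)\Big].\end{aligned}\tag{6}$$

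Put $A_t=\alpha_t^{-2}$ and $A_0=0$. For $t\ge1$ we have $(1-\alpha_t)A_t=A_{t-1}$, $A_t\ge t^2/4$ and $A_{t+1}\le3A_t$.

Let $x^{S+1}\in\mathcal X$ be arbitrary, and put $\delta_t=\|x^{t+1}-x^t\|^2$. Apply (6) with $x=x^{t+1}$, multiply by $A_t$ and sum. The terms $A_t\psi(x^{t+1},y^t)$ telescope. Moreover,

$$\sum_{t=1}^SA_t\|x^{t+1}-x^{t-1}\|^2\le2\delta_0+8\sum_{t=1}^SA_t\delta_t,$$

and the last sum is absorbed by the strong convexity terms. By convexity in $x$,

$$A_S\big[\psi(\bar x,y)-\psi(x^{S+1},\bar y)\big]\le\frac\ell{16}\big[2\delta_0+\|y-y^0\|^2\big].$$

Inequality (6) with $t=1$ and $(x,y)=\hat z$ gives $\|x^1-\hat x\|^2\le\frac18\|z^0-\hat z\|^2$. Hence $\delta_0\le2\|z^0-\hat z\|^2\le2r^2/\nu$. Since $A_S\ge169\ell/(4\nu)$, inequality (3) follows.

At $y=\hat y$, the right side of (3) is at most $5r^2/676\le r^2/128$. Therefore
$$\tfrac12\|\bar z-\hat z\|_w^2\le\psi(\bar x,\hat y)-\psi(\hat x,\bar y)\le r^2/128.\qquad\blacksquare$$

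### A.2 Proof of Theorem 3.1

For the analysis, continue the iteration indefinitely. Let $\hat z_k$ and $M_k$ be the saddle point and saddle value of $\psi_k$. Put

$$r_k=\|z_{k-1}-\hat z_k\|_w,\qquad s_k=\sqrt\ell\,\|\hat x_k-x_{k-1}\|\le r_k.$$

**A decreasing potential.** Adding the optimality conditions of two consecutive subproblems and using strong monotonicity gives
$$\|\hat z_{k+1}-\hat z_k\|_w^2\le2\ell\langle x_k-x_{k-1},\hat x_{k+1}-\hat x_k\rangle.$$
Hence $\|\hat z_{k+1}-\hat z_k\|_w\le2\sqrt\ell\|x_k-x_{k-1}\|\le2s_k+r_k/4$, by Proposition 3.1. It follows that $r_{k+1}\le2s_k+\frac38r_k$, and so

$$r_{k+1}^2\le8s_k^2+\tfrac9{32}r_k^2.$$

Also,
$$M_{k+1}\le\max_y\psi_{k+1}(\hat x_k,y)=M_k-s_k^2+\ell\|\hat x_k-x_k\|^2\le M_k-s_k^2+\tfrac1{64}r_k^2.$$

Thus $W_k:=M_k-h^*+r_k^2/8$ satisfies

$$W_{k+1}\le W_k-r_k^2/16.\tag{7}$$

Since $M_k\ge g^*-\nu D^2/2\ge h^*-\epsilon/4$, we have $W_k\ge-\epsilon/4$.

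**Number of iterations.** Assumption 3 at $\hat z_k$ gives $f(\hat z_k)\le h^*+2R\sqrt\ell\,s_k$. Also $r_k^2\le\ell R^2+\nu D^2\le\frac32\ell R^2$. Therefore
$$W_k\le2R\sqrt\ell\,r_k+\tfrac98r_k^2\le4R\sqrt\ell\,r_k.$$

While $W_k>0$, inequality (7) gives $W_{k+1}\le W_k-W_k^2/(256\ell R^2)$. Taking reciprocals shows that $W_{k+1}\le256\ell R^2/k$.

With $K=\lceil256\ell R^2/\epsilon\rceil$ we obtain $W_{K+1}\le\epsilon$, and hence $\sum_{k>K}r_k^2\le20\epsilon$.

The tested quantity $\|z_k-z_{k-1}\|_w$ lies between $\frac78r_k$ and $\frac98r_k$. A failed test therefore implies $r_k\ge\epsilon/(12R\sqrt\ell)$. At most $2880\,\ell R^2/\epsilon$ tests can fail after iteration $K$, which proves the iteration bound.

**Accuracy.** At termination, $r_k\le\epsilon/(8R\sqrt\ell)$, so $r_k^2\le\epsilon/64$. Let $\tilde x$ minimize $\psi_k(\cdot,y_k)$. By (3),
$$\tfrac\ell2\|\tilde x-\hat x_k\|^2\le\psi_k(\hat x_k,y_k)-\psi_k(\tilde x,y_k)\le\psi_k(x_k,\hat y_k)-\psi_k(\tilde x,y_k)\le r_k^2/128.$$

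Thus $\sqrt\ell\|\tilde x-x_{k-1}\|\le\frac98r_k$. Assumption 3 at $(\tilde x,y_k)$ gives
$$h(y_k)\ge f(\tilde x,y_k)-\tfrac94R\sqrt\ell\,r_k\ge\psi_k(\tilde x,y_k)-\tfrac{81}{64}r_k^2-\tfrac9{32}\epsilon.$$

Finally, $g(x_k)\le\max_y\psi_k(x_k,y)+\epsilon/4$. Applying (3) once more,
$$g(x_k)-h(y_k)\le\frac\epsilon4+\frac{4r_k^2+\epsilon/2}{676}+\frac{81}{64}r_k^2+\frac9{32}\epsilon<\epsilon.\qquad\blacksquare$$

## B Proofs of the Lower Bound

We use the elementary inequalities

$$\sigma'(u)^2\le2\sigma(u),\qquad u\,\sigma'(u)\le2\sigma(u),\qquad u_+\le\sqrt{2\sigma(u)}+\sigma(u).\tag{8}$$

Put $\Sigma=\sum_t\sigma(u_t)$ and $\lambda=\sigma'(m)\in[0,1]$. Differentiating (4) in $x_t$ gives

$$-\partial_tF=(\lambda-v_t)\,\sigma'(u_t)+\sqrt L\,(v_{t-1}-v_t)\,\tau'\Big(\frac{u_t}{\sqrt L}\Big)+\mathbf 1_{t\in\mathcal I}\,v_t\,\tau'(u_t).\tag{9}$$

In particular, $\partial_tF\le0$ whenever $u_t\le0$.

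We can also write $F(x,p)=A(x)+\langle a(x),p\rangle$. With the convention $u_{T+1}=0$,

$$\begin{aligned}A(x)&=B\sigma(m)-L\tau(u_1/\sqrt L),\\a_t(x)&=\frac{\sigma(u_t)-\mathbf 1_{t\in\mathcal I}\tau(u_t)}{\sqrt L}+\sqrt L\Big[\tau\Big(\frac{u_t}{\sqrt L}\Big)-\tau\Big(\frac{u_{t+1}}{\sqrt L}\Big)\Big]-3\eta.\end{aligned}\tag{10}$$

### B.1 Proof of Lemma 4.1

The expression maximized in (5) is jointly concave in $(y,p)$, so $f$ is concave in $y$.

Fix $p\in P$. Along any segment, $\nabla_xF$ is continuous and piecewise polynomial. On each piece its Jacobian is the sum of two matrices:

- A diagonal matrix with entries $(v_t+\mathbf 1_{t\in\mathcal I}v_t-\lambda)\sigma''(u_t)+(v_{t-1}-v_t)\sigma''(u_t/\sqrt L)$. These lie in $[-1,3]$.
- The matrix $B^{-1}\sigma''(m)\,\sigma'(u)\sigma'(u)^\top$. It vanishes unless $\Sigma\le2B$, so its norm is at most 4 by (8).

Hence $\nabla_xF(\cdot,p)$ is 7-Lipschitz. By (10), the map $a$ is 3-Lipschitz.

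The maximizer $p$ in (5) is the projection of $V^\top y+a(U^\top x)$ onto $P$. It therefore changes by at most $3\|\Delta x\|+\|\Delta y\|$. By Danskin's theorem,

$$\nabla_xf=U\nabla_xF(U^\top x,p),\qquad\nabla_yf=Vp-y.\tag{11}$$

Thus $\|\Delta\nabla_xf\|\le16\|\Delta x\|+3\|\Delta y\|$ and $\|\Delta\nabla_yf\|\le3\|\Delta x\|+2\|\Delta y\|$. $\blacksquare$

### B.2 Proof of Lemma 4.2

Fix $p\in P$ and abbreviate $F=F(\cdot,p)$. Let $\mathbb B\subset\mathbb R^T$ be the centered ball of radius $35B$. For $x\in\mathbb B$, define

$$\mathcal G=\max_{x'\in\mathbb B}\langle\nabla F(x),x-x'\rangle\ge0,\qquad e=(\lambda-v_T)_+.$$

The quantity $e$ is the amount by which the marginal value $\lambda$ of mass exceeds the lowest price. We show that it forces a large gradient and that it bounds the failure of convexity.

**Step 1: $\|\nabla F(x)\|\ge e/6$.** Suppose $e>0$. Let $t_1$ be the first index with $v_t\le v_T+2e/3$, and let $t_2$ be the first with $v_t\le v_T+e/3$. Since $v_0=1\ge\lambda=v_T+e$, we have $1\le t_1\le t_2\le T$.

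For $t\in[t_1,t_2]$ we have $\lambda-v_t\ge e/3$, so all three terms in (9) are nonnegative. One of the following cases applies.

- If $t_2-t_1\ge L$, then $[t_1,t_2-1]$ contains some $t\in\mathcal I$, and $v_t>e/3$ there. Hence $-\partial_tF\ge\frac e3(\sigma'(u_t)+\tau'(u_t))=e/3$.
- If $u_t\ge1$ for some $t\in[t_1,t_2]$, then $-\partial_tF\ge e/3$.
- Otherwise $[t_1,t_2]$ has at most $L$ indices, and $\tau'(u_t/\sqrt L)\ge1/2$ at each of them. By Cauchy–Schwarz,
$$\sqrt L\,\|\nabla F(x)\|\ge\sum_{t=t_1}^{t_2}(-\partial_tF)\ge\frac{\sqrt L}2\,(v_{t_1-1}-v_{t_2})\ge\frac{\sqrt L\,e}6.$$

**Step 2: $\mathcal G\ge5Be$.** Suppose $e>0$. Then $\lambda>0$, so $\Sigma<2B$. By (8),
$$\|x_+\|\le\sqrt{2\Sigma}+\Sigma+\eta\sqrt T\le5B.$$

The point $x'=x_+-30B\,\nabla F(x)/\|\nabla F(x)\|$ therefore lies in $\mathbb B$. Since $x_t<0$ implies $\partial_tF\le0$, we have $\langle\nabla F(x),x-x_+\rangle\ge0$. By Step 1, $\mathcal G\ge30B\|\nabla F(x)\|\ge5Be$.

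**Step 3: $F(x)-\min_{\mathbb B}F\le\mathcal G+5Be$.** Let $\lambda'=\lambda-e=\min\{\lambda,v_T\}$, and hold this number fixed. Define $\mathcal L$ by replacing $\sigma(m)$ in (4) with $\lambda'm-\lambda'^2/2$. By the definition of $\sigma$, we have $\mathcal L\le F$ everywhere.

The function $\mathcal L$ is convex. Indeed, each $\sigma(u_t)$ has coefficient $v_t-\lambda'\ge0$, and each $\tau$-term has a nonpositive coefficient. At the point $x$,

$$F(x)-\mathcal L(x)=B\Big[em-\frac{\lambda^2-\lambda'^2}2\Big]\le Bem,\qquad\nabla\mathcal L(x)=\nabla F(x)+e\,\sigma'(u).$$

Let $x^\circ$ minimize $F$ on $\mathbb B$. Replacing $x^\circ$ by its positive part increases neither its norm nor $F$, so we may assume $x^\circ\ge0$. Then $x^\circ_t-x_t\ge-u_t-\eta$, and (8) gives

$$F(x^\circ)\ge\mathcal L(x)+\langle\nabla\mathcal L(x),x^\circ-x\rangle\ge F(x)-\mathcal G-e\,(Bm+2\Sigma+\eta T).$$

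If $e>0$, then $Bm+2\Sigma+\eta T=2B+\Sigma+\eta T\le5B$. If $e=0$, the last term vanishes. This proves Step 3.

Steps 2 and 3 together give $F(x)-\min_{\mathbb B}F\le2\mathcal G$.

**Step 4: passage to $f$.** Let $p$ be the maximizer in (5) at $(x,y)\in\mathcal X\times\mathcal Y$. For every $x'\in\mathcal X$,
$$f(x',y)\ge F(U^\top x',p)-\tfrac12\|y-Vp\|^2,$$
with equality at $x'=x$. Since $U^\top\mathcal X=\mathbb B$, the preceding bound and (11) give

$$f(x,y)-h(y)\le F(U^\top x,p)-\min_{\mathbb B}F(\cdot,p)\le2\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),x-x'\rangle.\qquad\blacksquare$$

### B.3 Proof of Lemma 4.3

For $t\le s\le T$ we have $-2\eta<u_s<0$. On the negative axis, $\sigma$ vanishes and $\tau$ is the identity. By (10),

$$a_s(x)+y_s=\Big(1-\frac{\mathbf 1_{s\in\mathcal I}}{\sqrt L}\Big)u_s-u_{s+1}-3\eta+y_s<0.$$

Setting $p_s=0$ for all $s\ge t$ keeps $p$ in $P$ and does not decrease the expression defining $H$. The maximum may therefore be restricted to such $p$.

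The coefficients $a_s(x)+y_s$ with $s<t$ involve only coordinates up to $t$. So does $A(x)$, because $\sigma(u_s)=0$ for $s\ge t$. The truncated point also satisfies the hypothesis, so it has the same value of $H$. $\blacksquare$

### B.4 Proof of Lemma 4.4

Since $VP\subset\mathcal Y$, we have $g(x)=\max_{p\in P}F(U^\top x,p)$. Below, a primal point specified by $u$ means $U(u+\eta\mathbf 1)$. Both such points lie in $\mathcal X$.

Take $u=\mathbf 1_{\mathcal I}$. Since $\sigma(1)=\tau(1)=1/2$, we get $F\le B\sigma(3/2)=B$ for every $p\in P$. Hence $g^*\le B$.

Take $\bar p=\sqrt L\,\mathbf 1$. Using $\sigma(m)\ge m-1/2$ and $3\eta\sqrt L\,T=B/20$,

$$F(\cdot,\bar p)\ge\frac32B-\sum_{t\in\mathcal I}\tau(u_t)-\frac B{20}.\tag{12}$$

Since $\tau\le1/2$, this gives $h^*\ge h(V\bar p)\ge\frac{19}{20}B$.

For the point $x$ in the lemma, $\tau(u_t)\le0$ at the $B/2$ indices $t\in\mathcal I$ with $t>T/2$. By (12), $g(x)\ge\frac65B$. This proves the primal claim.

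For the dual claim, take $u_t=9/2$ at those $B/2$ indices and $u_t=0$ elsewhere. Then $m=0$, and $F\le\sum_{t\in\mathcal I,\,t>T/2}4p_t/\sqrt L$. With $\tilde y=V^\top y$,

$$h(y)\le\sum_{t\in\mathcal I,\,t>T/2}\ \max_{q\in\mathbb R}\Big\{\frac{4q}{\sqrt L}-\frac{(q-\tilde y_t)^2}2\Big\}\le\frac B2\Big(\frac8L+\frac{4\eta}{\sqrt L}\Big)\le\frac34B.$$

Thus $h^*-h(y)\ge B/5$. $\blacksquare$

### B.5 Proof of Theorem 3.3

**Random rotation.** Consider first the unscaled instance and an algorithm making $N\le T/2$ queries. Treat its output as query $N+1$. Draw $U$ and $V$ independently and uniformly.

Run the algorithm against a modified oracle, which answers query $t$ using
$$f^{(t)}(x,y)=H\big((U^\top x)_{\le t},(V^\top y)_{\le t}\big)-\tfrac12\|y\|^2.$$

In this run, query $t$ depends only on the seed and the first $t-1$ columns of $U$ and $V$. Given these, each column with index $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$.

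Every query has norm at most $\varrho=35B+L\sqrt B$. By Chebyshev's inequality, its inner product with such a column has magnitude at least $\eta$ with probability at most $\varrho^2/(\eta^2(d-T))$. There are at most $2T^2$ such inner products. Choose $d\ge T+6T^2\varrho^2/\eta^2$. Then all of them have magnitude below $\eta$ with probability at least $2/3$.

On this event, Lemma 4.3 shows that $f^{(t)}=f$ in a neighborhood of query $t$. By induction, the modified and true runs coincide. The output then satisfies the hypothesis of Lemma 4.4. By averaging, some fixed pair $(U,V)$ makes both errors at least $B/5$ with probability at least $2/3$ over the seed.

**Scaling.** Choose

$$B=2\Big\lfloor\frac{\ell R^2}{2\cdot1260^2\,\epsilon}\Big\rfloor,\qquad L=\Big\lfloor\frac D{18}\sqrt{\frac\ell\epsilon}\Big\rfloor,\qquad\beta=9\sqrt{\frac\epsilon{\ell B}}.$$

The hypothesis on $\epsilon$ ensures $B\ge2$ and $L\ge8$. Use the objective $\frac{\ell\beta^2}{16}f(x/\beta,y/\beta)$ on $\beta\mathcal X\times\beta\mathcal Y$.

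- Lemma 4.1 gives concavity and Assumption 2 with constant $\ell$.
- The dual diameter is $2\beta L\sqrt B=18L\sqrt{\epsilon/\ell}\le D$.
- Condition (2) is invariant under scaling. By Lemma 4.2, Assumption 3 holds, since $2\operatorname{diam}(\beta\mathcal X)=1260\sqrt{B\epsilon/\ell}\le R$.
- An unscaled error of $B/5$ becomes $\ell\beta^2B/80=\frac{81}{80}\epsilon>\epsilon$.

Hence $BL/2=\Omega(\ell^{3/2}R^2D\,\epsilon^{-3/2})$ queries do not suffice. $\blacksquare$
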